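\documentclass[11pt,letterpaper]{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}

\title{A Short Proof of Fast Global Convergence for\\ Policy Optimization in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Liu, Zhou, Kalathil, Kumar and Tian, which gives an $\Oc(\log(T)/T)$ optimality gap and constraint violation for their policy mirror descent-primal dual (PMD-PD) algorithm on constrained Markov decision processes. We derive both bounds from three short lemmas, using only Bellman evaluation equations, Pinsker's inequality and strong duality. The proof needs neither an optimal regularized policy nor the Bregman geometry of visitation distributions. It gives the original statement, with its parameters and constants, for every discount factor $\gamma\ge 1/2$. For $\gamma<1/2$ it gives the same statement with a corrected regularization coefficient. A correction is necessary: we show that the original statement is false for $\gamma<(\sqrt{105}-3)/16\approx0.453$. Whether the uncorrected coefficient works between this value and $1/2$ is left open.
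\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) asks for a policy that minimizes one discounted cost while keeping $m$ others within budget \cite{altman}. The first global guarantees for natural policy gradient (NPG) methods on this problem had rate $\Oc(1/\sqrt T)$ after $T$ policy updates \cite{ding,xu}. Liu et al.\ \cite{liu} obtained the rate $\Oc(\log(T)/T)$ with the PMD-PD algorithm, which alternates an inner loop of KL-regularized NPG steps with the dual update of Yu and Neely \cite{yu}.

Their proof of this result, \cite[Theorem 1]{liu}, passes through the exact solution of each regularized inner problem. It shows that this solution is a Bregman proximal point in the space of visitation distributions, which yields a three-point (``pushback'') inequality. It then transfers the inequality to the computed policy, using the theorem of Cen et al.\ \cite{cen} on convergence of both values and log-policies. The algorithm itself never computes the exact solution, so it is natural to ask:

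\medskip
\textbf{Can the fast rate be read off directly from the Bellman equations of the policies that the algorithm computes?}

\paragraph{Our contribution:} We show that it can. One policy improvement inequality, valid against every comparison policy, is used twice. Against the \emph{last inner iterate}, it shows that the last two inner value functions are close. Against an arbitrary policy, it then becomes the pushback inequality. The dual update is handled by $\max\{x,y\}^2\le x^2+y^2$, and a single telescoping sum gives both bounds. Table \ref{tab:compare} compares the two proofs. Ours is given in full in Appendices \ref{app:support} and \ref{app:main}, and it uses no result of \cite{liu} or \cite{cen}.

Our proof works for every regularization coefficient $\alpha\ge m\eta'/(1-\gamma)^2$, where $\eta'$ is the dual step size. This range contains the coefficient of \cite{liu} when $\gamma\ge1/2$. The statement in \cite{liu} cannot be proved for all $\gamma$, because the algorithm can cycle forever when $\alpha$ is below $3/4$ of our threshold (Theorem \ref{thm:cycle}).

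\begin{table}[ht]
\caption{Ingredients of the two proofs. Lemmas 2 and 4 of \cite{liu} are quoted there from other papers.}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & Liu et al.\ \cite{liu} & This paper\\
\midrule
Convergence to the regularized optimum & Lemmas 4, 7 & not needed\\
Bregman geometry and exact pushback & Lemmas 2, 10, 11 & not needed\\
Pushback for the computed policy & Lemma 12, from the five above & Lemma \ref{lem:push}, directly\\
Change in value versus KL divergence & Lemma 9 & Lemma \ref{lem:pinsker}\\
Dual variables & Lemmas 1, 14, 15 & Lemma \ref{lem:dual}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Analyses of PMD-PD:} The closest later analysis is by Zhou et al.\ \cite{zhou}. Their Proposition 1 isolates the approximate pushback inequality and applies it to multi-objective problems. It is again obtained from linear convergence of the inner loop together with mirror descent on visitation distributions. Bossens and Nitanda \cite{bossens} extend the analysis of \cite{liu} to robust CMDPs. The Bregman structure used in these works goes back to Neu et al.\ \cite{neu}. Lu et al.\ \cite{lu} study last-iterate guarantees, for different algorithms. Our Lemma \ref{lem:push} has the same conclusion as \cite[Lemma 12]{liu}, and what we add is its direct proof.

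\paragraph{Regularized dynamic programming:} The inner loop is soft policy iteration, as noted in \cite{cen}. Our monotonicity and contraction steps adapt the classical analysis of policy iteration \cite{puterman} and its regularized versions \cite{geist,cen}. Lemma \ref{lem:pinsker} is known: it follows from Pinsker's inequality and Lemma A.1 of Moulin and Neu \cite{moulin}. We include a proof by the standard device of a geometric horizon.

\paragraph{Constrained convex optimization:} The outer analysis follows the plan of \cite{yu,liu}: bound the drift of the squared multipliers, telescope, and apply strong duality. We only shorten its execution. The dual update can also be written as an extrapolated step of Chambolle--Pock type \cite{cp}; see \eqref{eq:cp}. The known step-size limit $4/3$ for that method (see \cite{banert}) suggested our counterexample.

\paragraph{Notations:} We write $D(\cdot\|\cdot)$ for the KL divergence, with natural logarithms and $0\log0=0$, and $\|\cdot\|$ for the Euclidean norm. Inequalities, maxima, absolute values and $(x)_+=\max\{x,0\}$ act on vectors coordinatewise. We set $[m]=\{1,\dots,m\}$ and $H=1/(1-\gamma)$.

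\section{Preliminaries}
\subsection{Problem Formulation}
Fix finite state and action spaces $\Sc,\Ac$, a transition kernel $P$, an initial distribution $\rho$, a discount factor $\gamma\in(0,1)$, and costs $c_0,\dots,c_m:\Sc\times\Ac\to[-1,1]$ with $m\ge1$. (At $\gamma=0$ the step size of \cite{liu} is undefined.) Policies are stationary and randomized. For a cost $c$, let
\[
V_c^\pi(s)=\Eb^\pi_s\sum_{h\ge0}\gamma^hc(s_h,a_h),
\]
where $\Eb_s^\pi$ refers to the trajectory of $\pi$ started at $s$. For $W\in\Rb^\Sc$, put $W(\rho)=\sum_s\rho(s)W(s)$ and $PW(s,a)=\sum_{s'}P(s'|s,a)W(s')$. With $f(\pi)=V^\pi_{c_0}(\rho)$ and $v(\pi)=(V^\pi_{c_i}(\rho))_{i\in[m]}$, the problem is
\begin{equation}\label{eq:cmdp}
\min_\pi f(\pi)\quad\text{subject to}\quad v(\pi)\le0 .
\end{equation}
If $\pi'$ gives every action positive probability in every state, define the discounted divergence
\[
B(\pi\|\pi')=\Eb_\rho^\pi\sum_{h\ge0}\gamma^hD\big(\pi(\cdot|s_h)\,\|\,\pi'(\cdot|s_h)\big)\ \ge0 .
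\]

\subsection{Lagrangian Duality}
We make the same assumption as \cite{liu}.
\begin{assumption}[Slater's condition]\label{asm:slater}
Some policy satisfies all the constraints in \eqref{eq:cmdp} strictly.
\end{assumption}
Strong duality for CMDPs \cite{altman} gives an optimal policy $\pi^*$ and an optimal dual vector $\lambda^*\ge0$. We use only that $v(\pi^*)\le0$ and
\begin{equation}\label{eq:duality}
f(\pi)+\langle\lambda^*,v(\pi)\rangle\ge f(\pi^*)\qquad\text{for every policy }\pi .
\end{equation}

\section{The PMD-PD Algorithm and Main Results}
We recall the algorithm of \cite{liu}. It starts from the uniform policy $\pi_0$ and produces $\pi_1,\dots,\pi_K$ in $K$ outer steps. Throughout, $u_k=\eta'v(\pi_k)$.

\paragraph{Outer loop (dual update).} The dual variables $\lambda_k$ and the modified multipliers $\mu_k$ are
\begin{equation}\label{eq:dual}
\lambda_0=(-u_0)_+,\qquad\lambda_{k+1}=\max\{-u_{k+1},\ \lambda_k+u_{k+1}\},\qquad\mu_k=\lambda_k+u_k .
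\end{equation}
We track them through the potential $E_k=\|\lambda_k\|^2-\|u_k\|^2$.

\begin{lemma}\label{lem:dual}
For every $k$, we have $\lambda_k\ge0$, $\mu_k\ge0$, $E_0\le0\le E_{k+1}$, and
\[
E_{k+1}-E_k\le2\langle\mu_k,u_{k+1}\rangle+\|u_{k+1}-u_k\|^2 .
\]
\end{lemma}

\paragraph{Inner loop (policy update).} Step $k$ uses the cost $\tilde c_k=c_0+\sum_{i=1}^m\mu_{k,i}c_i$ and the regularized value function
\begin{equation}\label{eq:W}
W^\pi(s)=\Eb_s^\pi\sum_{h\ge0}\gamma^h\Big[\tilde c_k(s_h,a_h)+\alpha\log\frac{\pi(a_h|s_h)}{\pi_k(a_h|s_h)}\Big],
\end{equation}
whose dependence on $k$ we suppress. Thus
\begin{equation}\label{eq:Wrho}
W^\pi(\rho)=f(\pi)+\langle\mu_k,v(\pi)\rangle+\alpha B(\pi\|\pi_k).
\end{equation}
Starting from $\pi^{(0)}=\pi_k$, the algorithm computes
\begin{equation}\label{eq:inner}
\pi^{(t+1)}(a|s)=\frac{\pi_k(a|s)}{Z_t(s)}\exp\Big(-\frac{\tilde c_k(s,a)+\gamma PW^{\pi^{(t)}}(s,a)}{\alpha}\Big),\qquad 0\le t<t_k,
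\end{equation}
where $Z_t(s)$ normalizes, and sets $\pi_{k+1}=\pi^{(t_k)}$. Formula \eqref{eq:inner} is the softmax NPG update of \cite{liu} at the step size $\eta=(1-\gamma)/\alpha$ prescribed in their theorem. Every iterate gives every action positive probability.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asm:slater} holds. Let $K\ge1$, $\eta'>0$ and $\alpha\ge m\eta'/(1-\gamma)^2$, and take
\[
t_k=\Big\lceil\max\Big\{\frac{\log(3KC_k)}{1-\gamma},1\Big\}\Big\rceil,\qquad
C_k=2\gamma\Big(\frac{1+\sum_{i=1}^m\lambda_{k,i}}{1-\gamma}+\frac{m\eta'}{(1-\gamma)^2}\Big).
\]
Put $R=\frac{\alpha\log|\Ac|}{1-\gamma}+1+\frac{2}{3(1-\gamma)}$. Then the PMD-PD iterates satisfy
\begin{align}
\frac1K\sum_{k=1}^K\big(V_{c_0}^{\pi_k}(\rho)-V_{c_0}^{\pi^*}(\rho)\big)&\le\frac RK,\label{eq:gap}\\
\max_{i\in[m]}\Big(\frac1K\sum_{k=1}^KV_{c_i}^{\pi_k}(\rho)\Big)_+&\le\frac1K\Bigg(\frac{\|\lambda^*\|}{\eta'}+\sqrt{\frac{\|\lambda^*\|^2}{\eta'^2}+\frac{2R}{\eta'}+\frac{m}{(1-\gamma)^2}}\Bigg).\label{eq:vio}
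\end{align}
\end{theorem}

Theorem 1 of \cite{liu} has the same $t_k$ and the same bounds, except for the larger term $2m/(1-\gamma)^2$ under the square root. It is stated for $\eta'\le1$ and for the single coefficient
\[
\alpha_0=\frac{2\gamma^2m\eta'}{(1-\gamma)^3}.
\]
This coefficient meets our hypothesis exactly when $2\gamma^2\ge1-\gamma$, that is, when $\gamma\ge1/2$. In that range Theorem \ref{thm:main} contains the original theorem. Replacing $2\gamma^2$ by $\max\{2\gamma^2,1-\gamma\}$ makes the original theorem valid for every $\gamma\in(0,1)$.

\begin{corollary}\label{cor:rate}
Let $T=\sum_{k<K}t_k$. In \eqref{eq:gap} and \eqref{eq:vio}, the factor $1/K$ on the right may be replaced by $\frac{\log(C^*T)}{(1-\gamma)T}$, where $C^*$, defined in \eqref{eq:Cstar}, does not depend on $K$. In particular, for $\eta'=1$, $\alpha=m/(1-\gamma)^2$ and $|\Ac|\ge2$, the optimality gap is
\[
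\Oc\Big(\frac{m\log|\Ac|\,\log(C^*T)}{(1-\gamma)^4\,T}\Big).
\]
\end{corollary}
The corresponding bound in \cite[Corollary 1]{liu} has $(1-\gamma)^5$ in the denominator.

\medskip
\noindent\textit{Outline of proof idea:} Policy improvement gives a pushback inequality for $\pi_{k+1}$ with a spare term $\alpha B(\pi_{k+1}\|\pi_k)$. By Pinsker's inequality, this term absorbs the square in Lemma \ref{lem:dual}. Summing over $k$ shows that the cumulative gap plus $E_K/(2\eta')$ is at most $R$. Dropping $E_K$ gives \eqref{eq:gap}, and bounding the gap from below by \eqref{eq:duality} gives \eqref{eq:vio}.

\section{Extension: How Much Regularization Is Necessary}
The hypothesis on $\alpha$ in Theorem \ref{thm:main} is optimal up to a factor of $4/3$.

\begin{theorem}\label{thm:cycle}
Let $\gamma\in(0,1)$, $m\ge1$, $\eta'>0$ and $0<\alpha<\frac34m\eta'/(1-\gamma)^2$. There are a CMDP with three states and two actions, satisfying Assumption \ref{asm:slater}, and a number $g>0$ such that the left side of \eqref{eq:gap} equals $g$ for every even $K$ and every choice of $t_k\ge1$.
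\end{theorem}

\noindent\textit{Outline of proof idea:} If the first action determines all later costs, the algorithm reduces to a recursion in two real variables. We choose the costs so that its initial point has period two. The calculation is in Appendix \ref{app:cycle}.

\medskip
The coefficient $\alpha_0$ falls under Theorem \ref{thm:cycle} when $8\gamma^2<3(1-\gamma)$, that is, when
\[
\gamma<\gamma_0:=(\sqrt{105}-3)/16\approx0.453 .
\]
For these $\gamma$, the optimality gap bound of \cite[Theorem 1]{liu} fails for all large even $K$. The error lies in \cite[Lemma 9]{liu}, which bounds the $\ell_1$ distance between state-action visitation distributions by $\sqrt2\gamma/(1-\gamma)$ times the square root of an averaged policy divergence. With a single state, the visitation distributions are the policies themselves, yet this bound tends to zero with $\gamma$. Step (c) of its proof omits the time at which the two policies first differ. Lemma \ref{lem:pinsker} below takes its place.

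\section{Conclusion}
The fast rate of PMD-PD follows from policy improvement, Pinsker's inequality and one quadratic potential. The guarantee of \cite{liu} holds as stated for $\gamma\ge1/2$, fails as stated for $\gamma<\gamma_0$, and holds for all $\gamma\in(0,1)$ with the corrected coefficient. We have not determined whether the uncorrected coefficient $\alpha_0$ suffices for $\gamma_0\le\gamma<1/2$.

\newpage
\appendix

\section{A Supporting Result}\label{app:support}
Pinsker's inequality states that $\|p-p'\|_1^2\le2D(p\|p')$ for probability distributions $p,p'$ on a countable set.

\begin{lemma}\label{lem:pinsker}
If $\pi'$ has positive action probabilities, then $\|v(\pi)-v(\pi')\|^2\le2mH^2B(\pi\|\pi')$ for every $\pi$.
\end{lemma}
\begin{proof}
Let $N$ be independent of the trajectory, with $\Pb(N\ge h)=\gamma^h$ for $h=0,1,\dots$. Let $p,p'$ be the laws of $(s_0,a_0,\dots,s_N,a_N)$ under $\pi,\pi'$, started from $\rho$. Their likelihood ratio is $\prod_{h\le N}\pi(a_h|s_h)/\pi'(a_h|s_h)$, so $D(p\|p')=B(\pi\|\pi')$. Also $v_i(\pi)=H\,\Eb_p\,c_i(s_N,a_N)$, and likewise for $\pi'$. Since $|c_i|\le1$, we get $|v_i(\pi)-v_i(\pi')|\le H\|p-p'\|_1$. Square, apply Pinsker's inequality, and sum over $i$.
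\end{proof}

\section{Analysis of PMD-PD (Proof of Theorem \ref{thm:main} and Corollary \ref{cor:rate})}\label{app:main}

\paragraph{Inner loop analysis.} Put $\varepsilon=(1+\frac23H)/K$.

\begin{lemma}[Pushback]\label{lem:push}
At each step $k$, every policy $\pi$ satisfies
\[
W^{\pi_{k+1}}(\rho)+\alpha B(\pi\|\pi_{k+1})\le W^\pi(\rho)+\varepsilon .
\]
\end{lemma}
\begin{proof}
Write $n=t_k$ and $W_t=W^{\pi^{(t)}}$. Let $P_\pi$ be the state transition matrix of $\pi$, and let $D(\pi\|\pi')\in\Rb^\Sc$ be the vector of statewise divergences. The Bellman evaluation operator
\[
(\Tc_\pi W)(s)=\sum_a\pi(a|s)\Big[\tilde c_k(s,a)+\alpha\log\frac{\pi(a|s)}{\pi_k(a|s)}+\gamma PW(s,a)\Big]
\]
fixes $W^\pi$, so $\Tc_\pi W=W^\pi+\gamma P_\pi(W-W^\pi)$. In particular it preserves order, and its iterates converge to $W^\pi$.

By \eqref{eq:inner}, the bracket at $W=W_t$ equals $\alpha\log\frac{\pi(a|s)}{\pi^{(t+1)}(a|s)}-\alpha\log Z_t(s)$. Hence, for every $\pi$,
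\[
\Tc_\pi W_t=\Tc_{\pi^{(t+1)}}W_t+\alpha D(\pi\|\pi^{(t+1)}).
\]
Taking $\pi=\pi^{(t)}$ gives $\Tc_{\pi^{(t+1)}}W_t\le W_t$. The iterates of $\Tc_{\pi^{(t+1)}}$ from $W_t$ therefore decrease to $W_{t+1}$, so $W_{t+1}\le\Tc_{\pi^{(t+1)}}W_t$. We obtain the policy improvement inequality
\begin{equation}\label{eq:improve}
W_{t+1}-W^\pi+\alpha D(\pi\|\pi^{(t+1)})\le\gamma P_\pi(W_t-W^\pi)\qquad\text{for every }\pi\text{ and }0\le t<n .
\end{equation}

First use \eqref{eq:improve} with $\pi=\pi^{(n)}$. Since $\lambda_k\ge0$, we have $H\|\tilde c_k\|_\infty\le C_k/(2\gamma)$. The expected KL penalty in \eqref{eq:W} is zero for $\pi^{(0)}$ and nonnegative for $\pi^{(n)}$, so $W_0-W_n\le C_k/\gamma$. Dropping the divergence in \eqref{eq:improve} and inducting on $t$ gives
\[
W_{n-1}-W_n\le\gamma^{n-2}C_k .
\]

Now use \eqref{eq:improve} with $t=n-1$ and any $\pi$. The last bound turns it into
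\[
(I-\gamma P_\pi)(W_n-W^\pi)+\alpha D(\pi\|\pi_{k+1})\le\gamma^{n-1}C_k .
\]
Multiply by the nonnegative row vector $\rho^\top(I-\gamma P_\pi)^{-1}=\sum_{h\ge0}\gamma^h\rho^\top P_\pi^h$, whose entries sum to $H$:
\[
W_n(\rho)-W^\pi(\rho)+\alpha B(\pi\|\pi_{k+1})\le H\gamma^{n-1}C_k\le\frac{He^{1-\gamma}}{3K}\le\varepsilon .
\]
The second inequality uses $\gamma\le e^{-(1-\gamma)}$ and $n\ge\max\{H\log(3KC_k),1\}$. The third uses $e^x\le2+3x$ on $[0,1]$.
\end{proof}

\paragraph{Outer loop analysis.} The facts about the multipliers use nothing beyond \eqref{eq:dual}.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
We have $0\le\lambda_0\le|u_0|$ and $\mu_0=(u_0)_+$. If $\lambda_k\ge0$, then $\lambda_{k+1}\ge|u_{k+1}|$. All the sign claims follow by induction. Since $\max\{x,y\}^2\le x^2+y^2$,
\[
E_{k+1}\le\|\lambda_k+u_{k+1}\|^2=E_k+2\langle\mu_k,u_{k+1}\rangle+\|u_{k+1}-u_k\|^2 .\qedhere
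\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}: Optimality gap bound}]
Lemmas \ref{lem:dual} and \ref{lem:pinsker}, with $\alpha\ge m\eta'H^2$, give the first inequality below. Lemma \ref{lem:push} at $\pi=\pi^*$, with \eqref{eq:Wrho} and $\langle\mu_k,v(\pi^*)\rangle\le0$, gives the second:
\begin{align*}
\frac{E_{k+1}-E_k}{2\eta'}&\le\langle\mu_k,v(\pi_{k+1})\rangle+\alpha B(\pi_{k+1}\|\pi_k)\\
&\le f(\pi^*)-f(\pi_{k+1})+\alpha B(\pi^*\|\pi_k)-\alpha B(\pi^*\|\pi_{k+1})+\varepsilon .
\end{align*}
Sum over $k=0,\dots,j-1$, where $1\le j\le K$. We have $E_0\le0$, and $B(\pi^*\|\pi_0)\le H\log|\Ac|$ because $\pi_0$ is uniform. Therefore
\begin{equation}\label{eq:master}
\sum_{k=1}^j\big(f(\pi_k)-f(\pi^*)\big)+\frac{E_j}{2\eta'}\le\alpha H\log|\Ac|+K\varepsilon=R .
\end{equation}
Taking $j=K$ and using $E_K\ge0$ proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}: Constraint violation bound}]
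Since $\lambda_k\ge\lambda_{k-1}+u_k$ and $\lambda_0\ge0$,
\begin{equation}\label{eq:queue}
\sum_{k=1}^jv(\pi_k)\le\lambda_j/\eta' .
\end{equation}
By \eqref{eq:duality} and $\lambda^*\ge0$, the sum in \eqref{eq:master} is thus at least $-\langle\lambda^*,\lambda_j\rangle/\eta'$. Hence
\[
\|\lambda_j\|^2-2\langle\lambda^*,\lambda_j\rangle\le2\eta'R+\|u_j\|^2\le2\eta'R+m\eta'^2H^2 .
\]
Adding $\|\lambda^*\|^2$ makes the left side $\|\lambda_j-\lambda^*\|^2$, so
\begin{equation}\label{eq:Lambda}
\|\lambda_j\|\le\Lambda:=\|\lambda^*\|+\sqrt{\|\lambda^*\|^2+2\eta'R+m\eta'^2H^2}.
\end{equation}
Inserting this in \eqref{eq:queue} with $j=K$ proves \eqref{eq:vio}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
The bound \eqref{eq:Lambda} also holds for $j=0$, because $\|\lambda_0\|\le\sqrt m\,\eta'H$. Set
\begin{equation}\label{eq:Cstar}
C^*=6eH\big(1+\sqrt m\,\Lambda+m\eta'H\big).
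\end{equation}
Then $C^*/e\ge\max\{3C_k,1\}$, so $1\le t_k\le1+H\log(KC^*/e)\le H\log(C^*K)$. It follows that $K\le T\le KH\log(C^*T)$, which is the first claim. For the stated parameters $R=\Oc(mH^3\log|\Ac|)$, which gives the second.
\end{proof}

\section{Analysis of the Counterexample (Proof of Theorem \ref{thm:cycle})}\label{app:cycle}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:cycle}}]
Put $\tau=m\eta'H^2/\alpha$. Since $\tau>4/3$, we can fix $q\in(1/2,1)$ with $\tau(2-q)>2$. For $b>0$, define
\[
\sigma=q\tanh b,\qquad\kappa=\sqrt{\frac{2b}{\tau(2-q)\tanh b}} .
\]
As $b\downarrow0$, we have $\sigma\to0$ and $\kappa^2\to2/(\tau(2-q))<1$. Fix $b$ so small that $\kappa(1+\sigma)\le1$ and $\alpha b/H\le1$.

Take $\Sc=\{o,+1,-1\}$ and $\Ac=\{+1,-1\}$, and start at $o$. The next state is $z(s,a)$, where $z(o,a)=a$ and $z(s,a)=s$ for $s=\pm1$. The costs are
\[
c_0=-\frac{\alpha b}{H}\,z,\qquad c_1=\dots=c_m=\kappa(z-\sigma),
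\]
and they lie in $[-1,1]$. A policy whose first action has mean $x$ has $f=-\alpha bx$ and $v_i=\kappa H(x-\sigma)$. So the uniform policy is strictly feasible, and $f(\pi^*)=-\alpha b\sigma$.

At the states $\pm1$ the two actions have the same costs and transitions, so all iterates stay uniform there and incur no KL penalty. Consequently
\[
\tilde c_k(o,a)+\gamma PW^{\pi^{(t)}}(o,a)=H\tilde c_k(o,a)\qquad\text{for every }t,
\]
and $\pi_{k+1}$ does not depend on $t_k$. The dual update \eqref{eq:dual} can be written as
\begin{equation}\label{eq:cp}
\mu_0=(u_0)_+,\qquad\mu_{k+1}=(\mu_k+2u_{k+1}-u_k)_+ ,
\end{equation}
and here all coordinates of $\mu_k$ are equal. Write $\pi_k(a|o)\propto e^{\theta_ka}$, so that the first action has mean $\tanh\theta_k$, and put $y_k=m\kappa H\mu_{k,1}/\alpha$. Then \eqref{eq:inner} and \eqref{eq:cp} become
\[
\theta_{k+1}=\theta_k+b-y_k,\qquad y_{k+1}=\big(y_k+\tau\kappa^2(2\tanh\theta_{k+1}-\tanh\theta_k-\sigma)\big)_+ ,
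\]
with $(\theta_0,y_0)=(0,0)$. The first two steps give
\[
\theta_1=b,\quad y_1=\tau\kappa^2(2-q)\tanh b=2b,\qquad\theta_2=0,\quad y_2=\big(\tau\kappa^2(1-2q)\tanh b\big)_+=0 .
\]
The iterates therefore have period two. For even $K$ the average optimality gap is
\[
g=\alpha b\big(\sigma-\tfrac12\tanh b\big)=\alpha b\big(q-\tfrac12\big)\tanh b>0 .\qedhere
\]
\end{proof}

\end{document}
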